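# Convex Decomposition for Algorithmic Mechanism Design with an Unknown Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract** The mechanisms of Lavi and Swamy (2011) divide a fractional allocation by a proven bound $\alpha$ on the integrality gap before decomposing it into a lottery. They lose this factor on every input, and they cannot use heuristics that lack a proof. We show that no such bound is needed. Given a packing problem with a solvable linear relaxation and an arbitrary heuristic, we construct a mechanism that is exactly truthful in expectation. Let $\beta$ be the largest gap the heuristic exhibits during the run, in which it is applied to polynomially many sub-markets. For XOR bids, the approximation ratio is $6\beta$ or, with other parameters, $(1+\varepsilon)\max\{\beta,O(\varepsilon^{-2})\}$. If the bids are listed explicitly, we obtain $(1+\varepsilon)\beta$ in polynomial time for every fixed $\varepsilon$, provided that the heuristic accepts reduced capacities or all goods have unit supply. We also show that maximal-in-distribution-range mechanisms cannot give such guarantees unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that for unrestricted valuations a constant loss is unavoidable with polynomial communication.

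**Keywords** algorithmic game theory · convex decomposition · heuristics · integrality gap · mechanism design

## 1 Introduction

Allocation problems in logistics and procurement are hard in the worst case, but the instances that actually occur are often solved well by heuristics. A market operator who wants truthful bids has trouble benefiting from this. The Vickrey-Clarke-Groves (VCG) mechanism generally loses its incentive properties when a heuristic replaces exact optimization (Nisan and Ronen 2007). The scheme of Lavi and Swamy (2011) retains them, but only by treating every instance as a worst case.

The retail logistics auction of Bichler et al (n.d.) illustrates the cost. The bound on the integrality gap quoted in their paper exceeds 78 for all instances of their experiments. A mechanism scaled by this bound realizes less than 1.3 percent of the fractional welfare, even if no two carriers want the same time slot. A sharper analysis would help, but it would still have to cover all bids that could be submitted. This leads to our question: *can a truthful mechanism be scaled by the gap that the decomposition actually encounters, rather than by a bound known in advance?*

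### 1.1 Related Work

Lavi and Swamy solve the linear programming (LP) relaxation of the allocation problem and write its solution, divided by $\alpha$, as a convex combination of integral outcomes. For this they need an *$\alpha$-verifier*, i.e. an algorithm that comes within a factor $\alpha$ of the LP optimum for every non-negative objective. The first decomposition technique is due to Carr and Vempala (2000). Faster ones are the closest point method of Kraft et al (2014) and Bichler et al (n.d.) and the multiplicative weights method of Elbassioni et al (2016). All of the resulting mechanisms take $\alpha$ as an input.

The decomposition alone does not need $\alpha$. Fujita et al (2013) and Mitsuboshi et al (2023) compute decompositions for online learning without it. The obstacle lies in the incentives: if the scaling factor is read off the decomposition, an agent can influence it through her bid.

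Other reductions from mechanisms to algorithms assume a known prior (Hartline and Lucier 2010), an FPTAS (Dughmi and Roughgarden 2014), or single-value agents (Babaioff et al 2009). Chawla et al (2012) rule out a fully general black-box reduction, in a model where the mechanism has no relaxation at hand. Closer to our motivation, Fikioris and Fotakis (2020) give an auction that is truthful for all subadditive valuations and optimal on perturbation-stable submodular ones.

Computing an agent's parameters from the bids of the others is a classical device. The consensus estimates of Goldberg and Hartline (2003) and Ha and Hartline (2013) make these parameters agree. They require a statistic that changes little when one agent leaves, and the performance of an arbitrary heuristic has no such stability. We instead tolerate disagreement and bound the excess allocation that it causes. Eden et al (2023) follow a similar plan, by different means, for interdependent values. Our estimates are of the out-of-bag type known from statistics (Breiman 1996; Kim et al 2020).

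### 1.2 Contribution

We give a mechanism design scheme that works with any heuristic returning feasible outcomes. The mechanism is truthful in expectation however badly the heuristic performs. Only its welfare depends on the *observed gap* $\beta$. This is the worst ratio, over all calls made in the run, between the value of the fractional point being decomposed and the value of the outcome found.

- **General packing problems (Theorem 1).** Suppose the relaxation can be solved and the variables of each agent sum to at most $d$, so that $d=1$ for XOR bids. We obtain the ratios $6\max\{\beta,d\}$ and $(1+\varepsilon)\max\{\beta,136d\varepsilon^{-2}\}$ relative to the LP optimum.
- **Explicit XOR bids (Theorem 2).** For fixed $\varepsilon$ we obtain the ratio $(1+\varepsilon)\beta$ relative to the integral optimum, for every $\beta\ge1$. The heuristic must accept reduced capacities unless all goods have unit supply. In particular, one polynomial-time auction for $m$ goods in unit supply has ratio $O(\sqrt m)$ on all bids and ratio $1+\varepsilon$ whenever every sub-market has a unique LP optimum that is integral (Corollary 1).
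- **Lower bounds (Theorems 3 and 4).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, maximal-in-distribution-range mechanisms cannot achieve these guarantees, and $d$ cannot be replaced by $d^{1-\delta}$. For unrestricted valuations and polynomial communication, the constant 6 cannot be lowered to $9/8$.

If the heuristic happens to be an $\alpha$-verifier on the instances it receives, then $\beta\le\alpha$, whether or not anyone knows $\alpha$. To our knowledge, no earlier truthful variant of Lavi and Swamy's scheme dispenses with a known gap.

## 2 Setting

There are $I$ agents and $n$ variables. The variables are partitioned into sets $N_1,\dots,N_I$, one for each agent. The relaxation is a polytope $X\subseteq[0,1]^n$ that does not depend on the bids, and the *outcomes* are the points of $\mathbb Z(X)=X\cap\mathbb Z^n$. We write $e_k$ for the $k$-th unit vector and $x[i]$ for the vector that agrees with $x$ on $N_i$ and is 0 elsewhere.

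A bid profile is a rational vector $v\ge0$. Agent $i$ reports $v[i]$ and, if her report is true, values $x$ at $v\cdot x[i]$. Let $\mathrm{LP}(v)$ and $\mathrm{OPT}(v)$ be the maxima of $v\cdot x$ over $X$ and $\mathbb Z(X)$. A mechanism is *truthful in expectation* if, whatever the others report, a true report maximizes an agent's expected value minus her expected price. We call it *individually rational* if every realized price lies between 0 and the agent's reported value for the realized outcome.

The main example is a combinatorial auction. It has a variable for each pair of an agent and a bundle, a capacity constraint for each good, and the XOR constraints $\sum_{k\in N_i}x_k\le1$.

### 2.1 Prerequisites

We assume the following.

1. $X$ has the *packing property*: if $x\in X$ and $0\le x'\le x$, then $x'\in X$. Moreover, $X$ contains all unit vectors. A variable violating the latter condition is 0 in every outcome and can be deleted.
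2. The relaxation can be solved efficiently. If $n$ is exponential, the solutions have polynomially many positive components. For combinatorial auctions, demand queries suffice (Blumrosen and Nisan 2005).
3. A number $d\ge1$ is known with $\sum_{k\in N_i}x_k\le d$ for all $i$ and all $x\in X$.
4. A *heuristic* $\mathcal H$ maps every weight vector $w\ge0$ to some outcome $\mathcal H(w)$.

Nothing is assumed about the quality of $\mathcal H$. The heuristic and the LP solver must be functions of their input, so they keep no state between calls. If they are randomized, we fix their seeds before the bids are made.

A *cover* of a vector $x\ge0$ is a vector $\lambda\in\mathbb R_{\ge0}^{\mathbb Z(X)}$ with $\sum_z\lambda_zz\ge x$. Its *weight* is $|\lambda|=\sum_z\lambda_z$. A cover of weight at most 1 yields a random outcome with expectation exactly $x$ (Bichler et al n.d., Section 3.2). Draw $z$ with probability $\lambda_z$, and draw 0 with the remaining probability. Then keep each component $k$ of the drawn outcome with probability $x_k/\sum_z\lambda_zz_k$. We call this procedure *thinning*.

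## 3 The Mechanism Design Scheme

The scheme has three steps.

1. Solve the relaxation on a fixed family of sub-markets, and compute a cover of each solution.
2. Give each agent her own scaling factor: the largest cover weight among the sub-markets that do *not* contain her.
3. Average the fractional allocations and VCG prices over the sub-markets, scale each agent's share by her factor, and draw an outcome with this expectation.

No agent can influence her own factor, so truthfulness will be easy. The difficulty is feasibility. In a sub-market that is hard to cover, some agents may have factors that are too small. We will show that on average there are only constantly many such agents, whatever the cover weights are.

### 3.1 Covers without a Known Gap

To compute covers we use the multiplicative weights algorithm of Khandekar (2004), which Elbassioni et al (2016) introduced to this setting. The algorithm is not new. We include its analysis because we need a bound in terms of the answers actually received.

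**Algorithm 1: Cover**

*Input:* point $x\in X$ with $s\ge1$ positive components, heuristic $\mathcal H$, accuracy $0<\eta\le1/2$

1. Set $R=\lceil(1+\ln s)\eta^{-2}\rceil$ and $\lambda=0$. For all $k$ with $x_k>0$ set $a_k=0$ and $u_k=1$.
2. While the set $K=\{k\mid x_k>0,\ a_k<R\}$ of active components is not empty:
   - Set $w_k=u_k/x_k$ for $k\in K$ and $w_k=0$ otherwise.
   - Let $z$ be $\mathcal H(w)$ with all components outside $K$ set to 0. If some unit vector has a larger value under $w$, let $z$ be the best unit vector instead.
   - Set $\theta=\min\{x_k\mid z_k=1\}$ and add $\theta/R$ to $\lambda_z$.
   - For all $k$ with $z_k=1$, add $\theta/x_k$ to $a_k$ and multiply $u_k$ by $1-\eta\theta/x_k$.
3. Return $\lambda$.

The point $x=0$ receives the empty cover. The *gap of a call* is $(w\cdot x)/(w\cdot z)$. The *observed gap* $\beta$ of a computation is the maximum of 1 and the gaps of all its calls. Since $w\cdot x\le\mathrm{LP}(w)$, an $\alpha$-verifier always gives $\beta\le\alpha$.

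**Lemma 1** *Algorithm 1 makes at most $sR$ calls to $\mathcal H$. It returns a cover of $x$ of weight at most $(1+2\eta)\beta$, where $\beta$ is its observed gap.*

*Proof* Every iteration raises some active $a_k$ by exactly 1, and none by more. Hence there are at most $sR$ iterations. Throughout, $\sum_z\lambda_zz_k=a_kx_k/R$, so the final $\lambda$ covers $x$.

At the start of an iteration let $\Phi=\sum_{k\in K}u_k=w\cdot x$. After the update, the sum over the same set $K$ equals
$$\Phi-\eta\theta\,(w\cdot z)\le\Phi\,(1-\eta\theta/\beta)\le\Phi\,e^{-\eta\theta/\beta}.$$
Removing components from $K$ only lowers the sum. Initially $\Phi=s$, and the values $\theta$ add up to $R|\lambda|$.

Since $1-\eta t\ge(1-\eta)^t$ for $t\in[0,1]$, we always have $u_k\ge(1-\eta)^{a_k}$. A component that is active in the last iteration ends with $a_k<R+1$. Therefore
$$(1-\eta)^{R+1}\le s\,e^{-\eta R|\lambda|/\beta}.$$
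Taking logarithms and using $-\ln(1-\eta)\le\eta+\eta^2\le1$ gives
$$\frac{|\lambda|}{\beta}\le1+\eta+\frac{1+\ln s}{\eta R}\le1+2\eta.\qquad\square$$

### 3.2 Sub-Markets

A *sub-market* is a set of agents. We need a small family of sub-markets in which each agent is present often, but any large group is rarely present in full. The standard construction of pairwise independent variables provides one.

Fix a prime $q$ and an integer $r\ge2$. Let $D\ge0$ be the smallest integer with $q^D\ge I$, and assign distinct vectors $f_i\in\mathbb F_q^D$ to the agents. Every $r$-tuple of affine functions $h_1,\dots,h_r:\mathbb F_q^D\to\mathbb F_q$ defines the sub-market
$$M=\{i\mid h_1(f_i)\ne0,\dots,h_r(f_i)\ne0\}.$$
Let $\mathcal M$ be the list of these sub-markets, with multiplicities. It has $q^{(D+1)r}\le(q^2I)^r$ entries and does not depend on the bids. We write $\Pr_M$ and $\mathbb E_M$ for a uniformly random entry.

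**Lemma 2** *Every agent $i$ satisfies $\Pr_M(i\in M)=(1-1/q)^r$. Every set $J$ of $\ell\ge1$ agents satisfies*
$$\Pr\nolimits_M(J\subseteq M)\le\Big(1+\frac{\ell}{q-1}\Big)^{-r}.$$

*Proof* For a random affine function $h$, the values $h(f_i)$ are uniform and pairwise independent. This gives the first claim. Let $Z$ count the agents $i\in J$ with $h(f_i)=0$. Its mean is $\ell/q$ and its variance is $\ell(q-1)/q^2$. By the Cauchy-Schwarz inequality,
$$\Pr(Z>0)\ge\frac{\mathbb E(Z)^2}{\mathbb E(Z^2)}=\frac{\ell}{\ell+q-1}.$$
The event $J\subseteq M$ requires $Z=0$ for each of $r$ independent functions. $\square$

The next lemma is the core of the construction. For an integer $L\ge0$ define
$$\tau_L=\sum_{\ell=L+1}^{I}\Big(1+\frac{\ell}{q-1}\Big)^{-r}\le\frac{q-1}{r-1}\Big(1+\frac{L}{q-1}\Big)^{1-r},\tag{1}$$
where the inequality compares the sum with the integral from $L$ to infinity.

**Lemma 3** *Let $B_M$ for $M\in\mathcal M$ and $b_1,\dots,b_I$ be any real numbers such that $b_i\ge B_M$ whenever $i\notin M$. Let $U_M=\{i\mid b_i<B_M\}$. Then for every integer $L\ge0$,*
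$$\mathbb E_M\big(\max\{|U_M|-L,0\}\big)\le\tau_L.$$

*Proof* Sort the agents by non-decreasing $b_i$, and let $J_\ell$ consist of the first $\ell$ of them. This order is the same for all $M$, and every $U_M$ is an initial segment of it. By assumption, $U_M\subseteq M$. Hence $|U_M|\ge\ell$ implies $J_\ell\subseteq M$. The expectation equals $\sum_{\ell=L+1}^I\Pr_M(|U_M|\ge\ell)$, and Lemma 2 bounds it term by term. $\square$

### 3.3 Individual Scaling Factors

Algorithm 2 states the mechanism. It optimizes over a polytope $Y\subseteq X$ that has the packing property and does not depend on the bids. In this section $Y=X$. For a set $M$ of agents let
$$W(M)=\max\Big\{\sum_{i\in M}v\cdot x[i]\ \Big|\ x\in Y\Big\}.$$

**Algorithm 2: SubMarketMechanism**

*Input:* bids $v$, heuristic $\mathcal H$, and bid-independent parameters $q$, $r$, $\eta$, $C\ge1$, $\gamma\ge0$

1. For each $M\in\mathcal M$, using only the bids of the agents in $M$:
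   - (a) Compute a point $x^M\in Y$ attaining $W(M)$. It is 0 on all variables with bid 0 and on all variables of agents outside $M$.
   - (b) Compute a cover $\lambda^M$ of $x^M$ by Algorithm 1, and set $B_M=\max\{1,|\lambda^M|\}$.
2. For each agent $i$, let $b_i$ be the maximum of $C$ and all $B_M$ with $i\notin M$.
3. Compute the VCG prices $p_i^M=W(M\setminus\{i\})-W(M)+v\cdot x^M[i]$, and set
$$y[i]=\frac{\mathbb E_M(x^M[i])}{(1+\gamma)b_i},\qquad P_i=\frac{\mathbb E_M(p_i^M)}{(1+\gamma)b_i}.$$
4. Construct a cover of $y$ of weight at most 1, and draw an outcome $z$ with expectation $y$ by thinning.
5. Charge agent $i$ the price $P_i\,(v\cdot z[i])/(v\cdot y[i])$, or nothing if the denominator is 0.

The expectations in Step 3 are finite averages and are computed exactly. Step 5 is Lavi and Swamy's pricing rule. We first settle incentives and welfare under the assumption that the cover in Step 4 is available.

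**Lemma 4** *Suppose each $B_M$ depends only on the bids of the agents in $M$, and Step 4 succeeds for all bids. Then Algorithm 2 is truthful in expectation and individually rational, and its expected welfare is at least*
$$\frac{(1-1/q)^r}{(1+\gamma)\max\{C,\max_MB_M\}}\ \max_{x\in Y}v\cdot x.\tag{2}$$

*Proof* We prove (a) individual rationality, (b) truthfulness and (c) the welfare bound.

For (a), note that
$$W(M)-v\cdot x^M[i]\le W(M\setminus\{i\})\le W(M).$$
Thus $0\le p_i^M\le v\cdot x^M[i]$, and so $0\le P_i\le v\cdot y[i]$. The realized price therefore lies between 0 and $v\cdot z[i]$, and its expectation is $P_i$.

For (b), fix the bids of all agents but $i$, and let $\bar v[i]$ be her true valuation. The factor $b_i$ is computed from sub-markets that exclude her, so it does not depend on her report. In these sub-markets she receives and pays nothing. Her expected utility is thus a fixed positive multiple of
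$$\sum_{M\in\mathcal M:\ i\in M}\Big(\bar v[i]\cdot x^M[i]+\sum_{j\in M\setminus\{i\}}v\cdot x^M[j]-W(M\setminus\{i\})\Big).$$
The last term of each summand does not depend on her report. A true report makes $x^M$ maximize the remaining terms over $Y$, simultaneously for all $M$.

For (c), let $x^*$ maximize $v\cdot x$ over $Y$. Then $W(M)\ge\sum_{i\in M}v\cdot x^*[i]$, so Lemma 2 gives $\mathbb E_M(W(M))\ge(1-1/q)^r\,v\cdot x^*$. The expected welfare is
$$v\cdot y\ge\frac{\mathbb E_M(W(M))}{(1+\gamma)\max_ib_i},$$
which implies (2). $\square$

**Theorem 1** *Assume the prerequisites of Section 2.1 and let $0<\varepsilon\le1$. For each of the two bounds below, there are parameters such that, for every heuristic, Algorithm 2 is truthful in expectation, is individually rational, and has expected welfare at least*
$$\text{(i)}\ \ \frac{\mathrm{LP}(v)}{6\max\{\beta,d\}},\qquad\qquad\text{(ii)}\ \ \frac{\mathrm{LP}(v)}{(1+\varepsilon)\max\{\beta,136\,d\,\varepsilon^{-2}\}}.$$
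*Here $\beta$ is the observed gap of the run on the bids $v$. The run time is polynomial in $I$, in $1/\varepsilon$, and in the run times of the LP solver and of $\mathcal H$.*

*Proof* Set $\gamma=d\tau_0/C$. We first construct the cover required in Step 4.

Fix $M$ and let $U_M=\{i\mid b_i<B_M\}$. Consider the vector $\sum_ix^M[i]/b_i$. The scaled cover $\lambda^M/B_M$ has weight at most 1. It covers the components of all agents outside $U_M$, because these agents have $b_i\ge B_M$. For each $i\in U_M$ and $k\in N_i$, add the outcome $e_k$ with coefficient $x_k^M/b_i$. This adds weight at most $d/C$ per agent. The result is a cover of $\sum_ix^M[i]/b_i$ of weight at most $1+d|U_M|/C$.

Average these covers over $M$. By Lemma 3 with $L=0$, the average has weight at most $1+d\tau_0/C=1+\gamma$. Dividing it by $1+\gamma$ yields a cover of $y$ of weight at most 1.

Hence Lemma 4 applies. Lemma 1 gives $B_M\le(1+2\eta)\beta$ for all $M$, so the approximation ratio is at most
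$$\Big(1+\frac1{q-1}\Big)^r(1+\gamma)(1+2\eta)\max\{\beta,C\}.\tag{3}$$

For (i), choose $q=3$, $r=2$, $\eta=1/100$ and $C=d$. Then
$$\gamma\le\sum_{\ell\ge1}\frac4{(\ell+2)^2}=\frac{2\pi^2}3-5<1.58,$$
and the coefficient in (3) is at most $2.25\cdot2.58\cdot1.02<6$.

For (ii), choose $r=2$ and $\eta=\varepsilon/16$. Let $q$ be the smallest prime with $q-1\ge8/\varepsilon$, and set $C=8d(q-1)/\varepsilon$. Bertrand's postulate gives $q-1\le17/\varepsilon$, so $C\le136d\varepsilon^{-2}$. By (1), $\tau_0\le q-1$ and thus $\gamma\le\varepsilon/8$. The coefficient in (3) is at most $e^{\varepsilon/4+\varepsilon/8+\varepsilon/8}\le1+\varepsilon$.

In both cases there are at most $q^4I^2$ sub-markets. Each needs at most $I+1$ LP solutions and one run of Algorithm 1. All numbers in that algorithm are sums or products of polynomially many rationals of polynomial length. $\square$

The proof uses $d$ only to cover the share of a single agent. If a verifier with a known ratio $\alpha_0$ is available for every one-agent market, Lemma 1 provides such covers as well, and $d$ may be replaced by $(1+2\eta)\alpha_0$.

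## 4 Explicit XOR Bids

For $d=1$, Theorem 1 loses only a factor $1+\varepsilon$ beyond $\beta$ once $\beta$ exceeds a constant. Good heuristics, however, may have $\beta$ close to 1. The remaining loss arises because the agents in $U_M$ are served by outcomes in which nobody else receives anything. We now serve a constant number of them together with all others.

Throughout this section,
$$X=\Big\{x\ge0\ \Big|\ Ax\le c,\ \sum_{k\in N_i}x_k\le1\text{ for all }i\Big\}$$
for a non-negative matrix $A$. We speak of *explicit XOR bids* in two cases.

- The system defining $X$ is part of the input.
- $X$ is the relaxation of a combinatorial auction over all bundles, and each agent submits a list of bids on bundles of her choice. Her value for a bundle is her largest bid on a listed subset of it, or 0 if there is none.

### 4.1 A Stronger Relaxation

Let $J$ be a set of agents and let $\sigma$ be an outcome that serves only agents in $J$. Call a variable $k$ *free* if it belongs to an agent outside $J$ and $\sigma+e_k\in X$. The *residual instance* is
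$$X(J,\sigma)=\{x\ge0\mid\sigma+x\in X,\ x_k=0\text{ unless }k\text{ is free}\}.$$
This is an instance of the same form on the free variables, with the reduced capacities $c-A\sigma$. We assume that $\mathcal H$ accepts such instances, again without any guarantee.

If $A$ is a 0-1 matrix and all capacities are 1, this assumption is unnecessary. In that case no free variable shares a constraint with $\sigma$. Any outcome of $X$ restricted to free variables is then feasible for $X(J,\sigma)$, so a heuristic for $X$ suffices.

For an integer $L$ we use the following intersection of disjunctive hulls, a standard construction due to Balas (1979):
$$Y=\bigcap_{|J|\le L}\operatorname{conv}\bigcup_\sigma\big(\sigma+X(J,\sigma)\big).$$
Thus every $x\in Y$ has, for each $J$ with $|J|\le L$, a representation
$$x=\sum_\sigma\pi^{J,\sigma}\big(\sigma+x^{J,\sigma}\big),\qquad\pi^{J,\sigma}\ge0,\quad\sum_\sigma\pi^{J,\sigma}=1,\quad x^{J,\sigma}\in X(J,\sigma).\tag{4}$$

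**Lemma 5** *The polytope $Y$ has the packing property and satisfies $\mathbb Z(X)\subseteq Y\subseteq X$. For explicit XOR bids of input size $N$, a point $x^M$ as in Step 1(a), together with its representations (4), can be computed from the bids in $M$ in time $N^{O(L+1)}$.*

*Proof* All sets $\sigma+X(J,\sigma)$ lie in $X$, so $Y\subseteq X$. An outcome $z$ lies in $\sigma+X(J,\sigma)$ for $\sigma=\sum_{i\in J}z[i]$, so $\mathbb Z(X)\subseteq Y$.

For fixed $J$, the union over $\sigma$ is closed under setting a component to 0. For components of agents outside $J$ this is immediate. For the others it holds because $\sigma'\le\sigma$ implies $X(J,\sigma)\subseteq X(J,\sigma')$. The convex hull inherits this closure, and by convexity it has the packing property. So does the intersection $Y$.

Suppose the system is part of the input. There are at most $(n+I+1)^L$ pairs $(J,\sigma)$. In the variables $\pi^{J,\sigma}$ and $\pi^{J,\sigma}x^{J,\sigma}$, the conditions (4) are linear. The XOR constraints force the second vector to vanish when $\pi^{J,\sigma}=0$. Hence we can optimize over $Y$ by an LP of the stated size, with the required components fixed to 0.

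Now suppose the agents submit lists. Let $Y'\subseteq Y$ be the polytope obtained by the same construction from the bundles listed by the agents in $M$. Let $\varphi$ be the linear map that replaces each bundle of an agent in $M$ by her best listed subset of it. It deletes the bundles that have no such subset, as well as those of agents outside $M$.

The map $\varphi$ preserves the value of every agent in $M$ and does not raise the left-hand side of any constraint. In particular, $\sigma+e_k\in X$ implies $\varphi(\sigma)+\varphi(e_k)\in X$. Applying $\varphi$ to (4) therefore shows that $\varphi(Y)\subseteq Y'$. It suffices to optimize over $Y'$, which is the previous case. $\square$

### 4.2 The Modified Scheme

We run Algorithm 2 on this polytope $Y$ with $C=1$ and $\gamma=\tau_L$. Step 1(b) is replaced by the following step.

- (b′) For every $J$ with $|J|\le L$ and every $\sigma$ with $\pi^{J,\sigma}>0$ in the representation (4) of $x^M$, run Algorithm 1 on the point $x^{J,\sigma}$ in the instance $X(J,\sigma)$. Let $B_M$ be the maximum of 1 and the weights of all resulting covers $\lambda^{J,\sigma}$.

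We prepare covers for all groups $J$ because the group we will need depends on bids outside $M$, whereas $B_M$ must not.

**Theorem 2** *Consider explicit XOR bids of input size $N$, and let $0<\varepsilon\le1$. Suppose that $\mathcal H$ accepts residual instances, or that $A$ is a 0-1 matrix and all capacities are 1. With suitable parameters, the modified scheme is truthful in expectation and individually rational, and its expected welfare is at least*
$$\frac{\mathrm{OPT}(v)}{(1+\varepsilon)\beta},$$
*where $\beta$ is the observed gap of the run. It uses $N^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ time and calls to $\mathcal H$.*

*Proof* By Lemma 5, each $B_M$ depends only on the bids in $M$. To apply Lemma 4, we must again construct the cover in Step 4.

Fix $M$, let $U_M=\{i\mid b_i<B_M\}$, and choose $J\subseteq U_M$ of size $\min\{L,|U_M|\}$. Consider the following lottery. First draw $\sigma$ with probability $\pi^{J,\sigma}$. Then draw $z$ with probability $\lambda_z^{J,\sigma}/B_M$, taking $z=0$ with the remaining probability. Return $\sigma+z$. This is an outcome, because $z$ is an integral point of $X(J,\sigma)$.

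By (4), the expectation of the lottery equals $x^M$ on the agents in $J$ and is at least $x^M/B_M$ on all others. We compare it with $\sum_ix^M[i]/b_i$.

- The agents in $J$ are covered, since $b_i\ge1$.
- The agents outside $U_M$ are covered, since $b_i\ge B_M$.
- Each agent in $U_M\setminus J$ can be covered by unit vectors of total weight at most 1.

We obtain a cover of $\sum_ix^M[i]/b_i$ of weight at most $1+\max\{|U_M|-L,0\}$. By Lemma 3, the average of these covers has weight at most $1+\tau_L=1+\gamma$. Dividing by $1+\gamma$ gives the required cover of $y$.

Lemmas 1 and 4, together with $\mathbb Z(X)\subseteq Y$, now bound the ratio to $\mathrm{OPT}(v)$ by (3) with $C=1$. Choose
$$r=\lceil\log_2(288\,\varepsilon^{-2})\rceil,\qquad\eta=\varepsilon/16,\qquad L=q-1,$$
where $q$ is the smallest prime with $q-1\ge4r/\varepsilon$. Then $q-1\le9r/\varepsilon$, and (1) gives
$$\gamma\le\frac{9r}{\varepsilon(r-1)}\,2^{1-r}\le\frac{36}{\varepsilon}\,2^{-r}\le\frac\varepsilon8.$$
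As before, the coefficient in (3) is at most $e^{\varepsilon/2}\le1+\varepsilon$. The run time follows from Lemmas 1 and 5, from $L=O(\varepsilon^{-1}\log(2/\varepsilon))$, and from $|\mathcal M|\le(q^2I)^r$. $\square$

Any heuristic can be equipped with a *support test*: if the positive components of $w$ form an outcome, return that outcome. This alone has the following consequence.

**Corollary 1** *For every fixed $\varepsilon>0$, there is a polynomial-time combinatorial auction for $m$ goods in unit supply and listed XOR bids that is truthful in expectation and has ratio $O(\sqrt m)$ on all bids. Its ratio is $1+\varepsilon$ whenever, for every set of agents, the LP on their listed bundles has a unique optimum and this optimum is integral.*

*Proof* Let $\mathcal H$ be a polynomial-time $O(\sqrt m)$-verifier (Briest et al 2005) with a support test, and apply Theorem 2. All points that are covered lie in $X$, so $\beta=O(\sqrt m)$.

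Under the additional assumption, each $x^M$ is the integral LP optimum of its sub-market, because $\mathbb Z(X)\subseteq Y\subseteq X$. As $x^M$ is a vertex of the unit cube, every point $\sigma+x^{J,\sigma}$ with a positive coefficient in (4) equals $x^M$. So all covered points are integral, the support test always succeeds, and $\beta=1$. $\square$

## 5 Lower Bounds

Our results depart from the usual scheme in three ways. The mechanisms do not optimize over a fixed range of distributions, Theorem 1 depends on $d$, and Theorem 2 needs explicit bids. We show that none of these features can simply be dropped.

### 5.1 Fixed Ranges and Large Agents

Let $G$ be a graph on $n$ vertices, and let
$$X_G=\{x\in[0,1]^n\mid x_k+x_l\le1\text{ for all edges }kl\}.$$
A profile is *conflict-free* if it is the indicator vector $1_S$ of an independent set $S$. On such a profile, Algorithm 2 with a support test has $\beta=1$. Its ratio is therefore 6 if every agent owns one vertex, and $6d$ in general.

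A mechanism is *maximal-in-distribution-range* if it maximizes the expected reported welfare over a bid-independent set of distributions. The next argument adapts an observation of Nisan and Ronen (2007), who showed that non-optimal truthful VCG-based mechanisms fail on some instances without competition.

**Theorem 3** *Let $0<\delta<1$. Suppose a polynomial-time mechanism for the polytopes $X_G$ has ratio $\rho=O(n^{1-\delta})$ on all conflict-free profiles. Suppose also that either (a) it is maximal-in-distribution-range, or (b) it is truthful in expectation and one agent owns all variables. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof* Let $y(v)$ be the expected outcome on the bids $v$. For any profiles $v$ and $v'$,
$$(v-v')\cdot\big(y(v)-y(v')\big)\ge0.$$
In case (a) this is the sum of two optimality conditions. In case (b) it is the sum of two incentive constraints.

Let $S$ be a maximum independent set, and take $v=(2,\dots,2)$ and $v'=1_S$. Since $v\ge v-v'\ge v'$,
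$$v\cdot y(v)\ge(v-v')\cdot y(v)\ge(v-v')\cdot y(v')\ge v'\cdot y(v')\ge|S|/\rho.$$
On the bids $v$, the mechanism thus returns an independent set of expected size at least $|S|/(2\rho)$. The size never exceeds $|S|$, so it is at least $|S|/(4\rho)$ with probability at least $1/(4\rho)$. Repetition gives a randomized $4\rho$-approximation for the maximum independent set. Approximating this problem within $n^{1-\delta/2}$ is NP-hard (Zuckerman 2007). $\square$

In case (b) we may take $d=n$. Hence the term $d$ in Theorem 1 cannot be replaced by $d^{1-\delta}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 5.2 Unrestricted Valuations

Consider a combinatorial auction with $m$ goods in unit supply and arbitrary normalized, monotone valuations whose values have polynomial bit length. Call a profile *easy* if, for every set of agents, all optimal solutions of their LP are convex combinations of outcomes.

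Calls to $\mathcal H$ require no communication with the agents. If only communication is counted, we may therefore take an exact solver for $\mathcal H$, and then $\beta=1$ on easy profiles. Theorem 1 gives ratio 6 on these profiles with polynomial communication. The following bound uses valuations of the type introduced by Nisan and Segal (2006).

**Theorem 4** *Let $m$ be even. A mechanism for two agents that is truthful in expectation for all such valuations and has ratio at most $9/8$ on all easy profiles requires $\Omega\big(\binom m{m/2}\big)$ bits of communication in the worst case.*

*Proof* Let $F_1$ and $F_2$ be families of bundles of size $m/2$. Let $v_i$ have value 1 on all bundles containing a member of $F_i$, and value 0 on all others. Both agents can be satisfied if and only if some $S\in F_1$ has its complement in $F_2$. Deciding this is the set disjointness problem on $\binom m{m/2}$ elements, whose randomized communication complexity is linear (Kalyanasundaram and Schnitger 1992).

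We show that if such an $S$ exists, the mechanism satisfies both agents with probability at least $0.04$. A constant number of runs then decides disjointness, which proves the theorem.

Keep $v_2$ fixed. For $t\in[0,1]$, let $v^t$ be the valuation with value $t$ on all supersets of $S$ and value 0 elsewhere. For $t>0$ the profile $(v^t,v_2)$ is easy. Indeed, a fractional solution of the optimal value $1+t$ gives the goods in $S$ entirely to agent 1. Agent 2 must then receive exactly the complement, so the optimum is unique and integral. In a one-agent market, every fractional solution is a convex combination of outcomes.

Let $g(t)$ be the probability that agent 1 receives a superset of $S$ when she reports $v^t$. The welfare guarantee gives $tg(t)+1\ge\frac89(1+t)$, that is,
$$g(t)\ge\frac89-\frac1{9t}\qquad\text{for }t>0.$$
Let $u(t)$ be her expected utility if her valuation is $v^t$ and she reports it. Truthfulness implies $u(t')\ge u(t)+(t'-t)g(t)$. We sum this over consecutive multiples of $1/16$, using $g\ge0$ for the first two terms:
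$$u(1)-u(0)\ge\frac1{16}\sum_{j=2}^{15}\Big(\frac89-\frac{16}{9j}\Big)=\frac19\Big(7-\sum_{j=2}^{15}\frac1j\Big)>0.52.$$

Now let $V$ and $P$ be the expected value and price of agent 1 on the profile $(v_1,v_2)$. She could report $v^1$ instead, and $v_1\ge v^1$ on every bundle, so $V-P\ge u(1)$. An agent with valuation $v^0$ could report $v_1$, so $u(0)\ge-P$. Together these give $V\ge u(1)-u(0)>0.52$.

The same argument applies to agent 2 and the complement of $S$. The expected number of satisfied agents thus exceeds $1.04$, so both are satisfied with probability at least $0.04$. $\square$

Two questions remain open. Our guarantees depend on the worst sub-market examined, and we do not know whether they can be made to depend on the full market alone. We also do not know whether the run time in Theorem 2 can be made polynomial in $1/\varepsilon$.

## References

Babaioff M, Lavi R, Pavlov E (2009) Single-value combinatorial auctions and algorithmic implementation in undominated strategies. Journal of the ACM 56(1)

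Balas E (1979) Disjunctive programming. Annals of Discrete Mathematics 5:3–51

Bichler M, Fadaei S, Kraft D (n.d.) Fast convex decomposition for algorithmic mechanism design. Manuscript

Blumrosen L, Nisan N (2005) On the computational power of iterative auctions. In: ACM Conference on Electronic Commerce

Breiman L (1996) Out-of-bag estimation. Technical report, University of California, Berkeley

Briest P, Krysta P, Vöcking B (2005) Approximation techniques for utilitarian mechanism design. In: ACM Symposium on Theory of Computing, pp 39–48

Carr R, Vempala S (2000) Randomized metarounding. In: ACM Symposium on Theory of Computing, pp 58–62

Chawla S, Immorlica N, Lucier B (2012) On the limits of black-box reductions in mechanism design. In: ACM Symposium on Theory of Computing

Dughmi S, Roughgarden T (2014) Black-box randomized reductions in algorithmic mechanism design. SIAM Journal on Computing 43(1)

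Eden A, Feldman M, Goldner K, Mauras S, Mohan D (2023) Constant approximation for private interdependent valuations. In: IEEE Symposium on Foundations of Computer Science

Elbassioni K, Mehlhorn K, Ramezani F (2016) Towards more practical linear programming-based techniques for algorithmic mechanism design. Theory of Computing Systems 59(4):641–663

Fikioris G, Fotakis D (2020) Mechanism design for perturbation stable combinatorial auctions. arXiv:2006.09889

Fujita T, Hatano K, Takimoto E (2013) Combinatorial online prediction via metarounding. In: Algorithmic Learning Theory, pp 68–82

Goldberg AV, Hartline JD (2003) Competitiveness via consensus. In: ACM-SIAM Symposium on Discrete Algorithms, pp 215–222

Ha BQ, Hartline JD (2013) Mechanism design via consensus estimates, cross checking, and profit extraction. ACM Transactions on Economics and Computation 1(2). arXiv:1108.4744

Hartline JD, Lucier B (2010) Bayesian algorithmic mechanism design. In: ACM Symposium on Theory of Computing

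Kalyanasundaram B, Schnitger G (1992) The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics 5(4):545–557

Khandekar R (2004) Lagrangian relaxation based algorithms for convex programming problems. PhD thesis, Indian Institute of Technology Delhi

Kim B, Xu C, Barber RF (2020) Predictive inference is free with the jackknife+-after-bootstrap. In: Advances in Neural Information Processing Systems

Kraft D, Fadaei S, Bichler M (2014) Fast convex decomposition for truthful social welfare approximation. In: Web and Internet Economics, pp 120–132

Lavi R, Swamy C (2011) Truthful and near-optimal mechanism design via linear programming. Journal of the ACM 58(6):25

Mitsuboshi R, Hatano K, Takimoto E (2023) Online combinatorial linear optimization via a Frank-Wolfe based metarounding algorithm. arXiv:2310.12629

Nisan N, Ronen A (2007) Computationally feasible VCG mechanisms. Journal of Artificial Intelligence Research 29:19–47

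Nisan N, Segal I (2006) The communication requirements of efficient allocations and supporting prices. Journal of Economic Theory 129(1):192–224

Zuckerman D (2007) Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 3:103–128
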